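# An Interference Ceiling for Linear Outer Codes in Many-User Coded CDMA with Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coded CDMA over the many-user Gaussian multiple-access channel in the form proposed by Liu, Hsieh and Venkataramanan: all users apply the same binary outer code, transmit with equal energy, and are decoded by approximate message passing (AMP). We ask what spectral efficiency the best outer code delivers in the large system limit. For i.i.d. Gaussian signatures, we prove that no linear code supports more than 2.67 bits per channel use, whatever its length, the denoisers and the signal-to-noise ratio (SNR). Linear codes do reach 2.3 bits at high SNR, and they reach the sum capacity whenever it is at most 1.53 bits. Linearity is the obstruction: in the same scheme, nonlinear binary codes reach the sum capacity at every SNR. For spatially coupled signatures with uniform coupling width $\omega$, the high-SNR ceiling without coding is $\frac12\log_2(\omega\ln\omega)+O(1)$, and a linear code raises it by at most $O(\log\log\log\omega)$. The achievability results use Bayes-optimal denoisers.

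## 1 Introduction

In the Gaussian multiple-access channel (GMAC), $L$ users send codewords $\mathbf c_\ell\in\mathbb R^n$ and the receiver sees

$$\mathbf y=\sum_{\ell=1}^L\mathbf c_\ell+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).$$

We work in the many-user regime [2], where $L/n\to\mu$ and each user has a fixed payload of $k$ bits. The spectral efficiency is $\mathsf S=\mu k$ and the total SNR is $P=2\mathsf S E_b/N_0$. Reliable communication requires $\mathsf S\le C(P):=\frac12\log_2(1+P)$.

**Coded CDMA with a common outer code.** Liu, Hsieh and Venkataramanan [1] let every user encode its payload with the same binary linear code of length $d$, and multiply the result by a signature sequence. Their AMP decoder can incorporate a decoder for that code, and its error rate is given exactly by a $d\times d$ matrix recursion. In their experiments, coding helps greatly at low $E_b/N_0$, but the gap to the converse bounds widens at high $E_b/N_0$.

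**Can a better outer code close the gap?** Earlier work suggests that it can. Area theorems indicate that a code matched to the detector makes iterative decoding optimal [9, 10], and linear codes usually lose nothing on symmetric channels.

We show that no linear code can. The scheme has no user-specific interleavers, so the interference on a code position comes from the other users' errors *at that same position*. For a high spectral efficiency, each position must keep supplying information while its error falls through many orders of magnitude. In a linear code, however, the reliable positions are determined by at most $k$ reliable bits, so they have little left to supply.

### 1.1 Main contributions

All results concern the AMP decoder of [1], with a common outer code, equal energies and Lipschitz denoisers. The limit $L\to\infty$ is taken with the code and the number of iterations fixed.

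- Theorem 1 is an explicit converse for every linear code, SNR and coupling width. For the i.i.d. design it is a strong converse: above the bound, the fraction of correctly decoded users is exponentially small in $k$.
- For the i.i.d. design, the best linear code achieves $C(P)$ when $P\le e^2$ and falls short of it when $P\ge31$. Its high-SNR ceiling lies between $2.3$ and $2.67$ bits (Theorem 2). We do not determine the exact value.
- Nonlinear binary codes achieve $C(P)$ for every $P$ with the i.i.d. design (Theorem 3).
- Uncoded transmission at spectral efficiency $\mathsf S$ needs coupling width $\Theta(4^{\mathsf S}/\mathsf S)$, and a linear code saves at most a factor $O(\log\mathsf S)$ (Theorem 4).

### 1.2 Related work

**Iterative multiuser decoding.** Large-system analyses of coded CDMA [5, 6] use interleaving, which makes the interference level a single scalar. With unequal powers or rates, interference cancellation approaches capacity [7, 8]. Theorem 3 simulates this rate allocation inside one nonlinear code. The area property [9, 10] bounds the rate of AMP by a capacity, which for low-rate binary codes is unbounded as $P\to\infty$. We know of no earlier finite ceiling that holds for all linear codes.

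**Spatial coupling.** The closest earlier result is due to Schlegel and Truhachev [4]. They showed that *uncoded* equal-power iterative detection is limited to about 2.1 bits, and that coupling removes this limit (see also [11]). They proved that a window of half-width $\exp(15\mathsf S\ln\mathsf S+20\mathsf S)$ suffices. Theorem 4 gives the correct order. Coupled outer codes for the two-user GMAC were studied in [12]. Our coupled construction adapts the shift argument of [13], and our converse modifies the potential function used in [3].

**Limitations of linear codes.** Linear encoders are suboptimal for lossy compression, by a result of Ancheta reported in [14]. Wu [15] recently found the exact tradeoff for Bernoulli sources, using an induction on shortened codes. Shortening is also central to our converse, although we do not use these results.

### 1.3 Notation

We write $[N]=\{1,\dots,N\}$, and $\preceq$ for the positive semidefinite order. Entropy and mutual information are in nats, and $h$ is the binary entropy function. The minimum mean squared error of a uniform sign observed in Gaussian noise at SNR $\gamma$ is $\operatorname{mmse}(\gamma)$, and $Q=1-\operatorname{mmse}$. Given a random sign vector $\mathbf x$ and SNRs $\mathbf s$, the vector $\mathbf y(\mathbf s)$ has entries $\sqrt{s_j}\,x_j+z_j$, with independent standard Gaussian $z_j$.

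## 2 Concatenated scheme and state evolution

An outer code maps a uniform message $\mathbf u\in\mathbb F_2^k$ to $\mathbf x\in\{\pm1\}^d$. It is *linear* if $x_j=(-1)^{\langle a_j,\mathbf u\rangle}$ for some $a_1,\dots,a_d\in\mathbb F_2^k$. The users' codewords form the rows of $\mathbf X$, and the receiver observes $\mathbf A\mathbf X$ in Gaussian noise, where $\mathbf A\in\mathbb R^{(n/d)\times L}$ holds the signatures. With this normalization, $P=d\mu/\sigma^2$.

The matrix $\mathbf A$ is Gaussian with an $(\omega,\Lambda)$ base matrix $\mathbf W$. This has $\Lambda\ge2\omega-1$ columns and $\mathsf R=\Lambda+\omega-1$ rows, with $W_{rc}=1/\omega$ for $c\le r<c+\omega$ and zeros elsewhere. Entries in block $(r,c)$ of $\mathbf A$ have variance $W_{rc}\mathsf Rd/n$. The i.i.d. design is the case $\omega=\Lambda=1$.

**State evolution.** Put $\beta=d\mu\mathsf R/\Lambda$. Given Lipschitz denoisers $\eta_{t,c}$, start from $\boldsymbol\Psi_c^0=\mathbb E[\mathbf x\mathbf x^\top]$ and define

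$$
\begin{aligned}
\boldsymbol\Phi_r^t&=\sigma^2\mathbf I+\beta\sum_cW_{rc}\boldsymbol\Psi_c^t,\qquad 
(\mathbf T_c^t)^{-1}=\sum_rW_{rc}(\boldsymbol\Phi_r^t)^{-1},\\
\boldsymbol\Psi_c^{t+1}&=\mathbb E\big[(\eta_{t,c}(\mathbf x+\mathbf g_c^t)-\mathbf x)(\eta_{t,c}(\mathbf x+\mathbf g_c^t)-\mathbf x)^\top\big],
\end{aligned}\tag{1}
$$

where $\mathbf g_c^t\sim\mathcal N(\mathbf 0,\mathbf T_c^t)$ is independent of $\mathbf x$. The initialization equals $\mathbf I$, as in [1], when the $a_j$ are distinct.

By [1, Theorems 1 and 2], the error rates of AMP at iteration $t$ converge almost surely to those of the same decision rule applied to $\mathbf x+\mathbf g_c^t$, averaged over $c$. We take decision boundaries to have measure zero. The rule is otherwise arbitrary, so it may include further channel decoding after AMP stops. Throughout, the user error rate (UER) and the bit error rate refer to these limits.

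**Achievable spectral efficiency.** Call $\mathsf S$ *achievable* at $(P,\omega)$ if, for every $\delta>0$, some scheme of width $\omega$ has spectral efficiency at least $\mathsf S-\delta$, total SNR at most $P+\delta$, and UER at most $\delta$. For $P=\infty$ the SNR is unconstrained. Let $\mathsf S_{\rm all}(P,\omega)$, $\mathsf S_{\rm lin}(P,\omega)$ and $\mathsf S_{\rm unc}(P,\omega)$ be the suprema over all binary codes, over linear codes, and for $d=k=1$, respectively. Fano's inequality bounds all three by $C(P)$.

## 3 A converse for linear outer codes

For $0<p<\frac12$, put $\kappa=\ln2-h(p)$ and $\theta=4p(1-p)/\omega$, and define

$$
\bar{\mathsf S}_p(P,\omega)=\frac1{2\kappa}\int_0^1\frac{P\,dv}{1+P\max(v,\theta)}
=\frac1{2\kappa}\left[\ln\frac{1+P}{1+P\theta}+\frac{P\theta}{1+P\theta}\right].\tag{2}
$$

This increases with $P$ to the finite limit $(1+\ln(1/\theta))/(2\kappa)$.

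**Theorem 1 (Converse for linear codes).** *Consider any linear outer code, any $(\omega,\Lambda)$ design and any Lipschitz denoisers. Suppose that $\alpha:=1-\bar{\mathsf S}_p(P,\omega)/\mathsf S>0$. Then, at every iteration and for every decision rule, the error rate of the message bits is at least $p\alpha$. For the i.i.d. design, moreover,*

$$\mathrm{UER}\ge1-2e^{-c_0k},\qquad c_0=\min\Big\{\tfrac12h(p)\alpha,\ \tfrac1{32}h(p)^2\alpha^2\,\mathsf S\,\theta\Big\}.$$

*In particular, $\mathsf S_{\rm lin}(P,\omega)\le\bar{\mathsf S}_p(P,\omega)$ for every $p$.*

The proof is in Section 6.2. It minimizes a potential function jointly over interference levels and *subcodes*. At the minimizer, a large subcode has no reliable bit, and AMP can never pass this state.

## 4 Choice of outer code for the i.i.d. design

**Theorem 2 (Best linear code).** *For the i.i.d. design:*

*(a) $\mathsf S_{\rm lin}(P,1)=C(P)$ for $P\le e^2$, that is, for $C(P)\le1.534\ldots$*

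*(b) $\mathsf S_{\rm lin}(P,1)<C(P)$ for $P\ge31$, that is, for $C(P)\ge2.5$.*

*(c) $2.3\le\mathsf S_{\rm lin}(\infty,1)\le2.67$.*

The proof is in Section 6.4. The uncoded ceiling is $1/\max_\gamma\gamma\operatorname{mmse}(\gamma)$, numerically about $2.09$. So linear coding raises the ceiling, but by less than $0.6$ bits. Part (a) covers the range $\mathsf S<1$ that [1] identifies as typical in applications. There, a suitable outer code achieves capacity without coupled signatures.

**Theorem 3 (Nonlinear codes).** *For the i.i.d. design, $\mathsf S_{\rm all}(P,1)=C(P)$ for every $P<\infty$.*

The proof is in Section 6.5. The code is barely nonlinear: a few message bits select a cyclic shift, and all other bits are encoded linearly.

## 5 Spatially coupled design

**Theorem 4 (Ceiling at coupling width $\omega$).** *As $\omega\to\infty$,*

$$\mathsf S_{\rm unc}(\infty,\omega)=\tfrac12\log_2(\omega\ln\omega)+O(1),$$

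$$0\le\mathsf S_{\rm lin}(\infty,\omega)-\mathsf S_{\rm unc}(\infty,\omega)\le\tfrac12\log_2\ln\ln\omega+O(1).$$

The proof is in Section 6.6. The converse is also informative at small widths. The curves in [1] with $\omega=4$ flatten at high SNR, and Theorem 1 with $p=0.04$ shows that no linear code is reliable above $4.06$ bits at that width. For $\omega=3$ and $\omega=101$, it gives $3.79$ and $6.86$, while the uncoded thresholds computed in [4, Table I] are $3.17$ and $6.2$.

## 6 Proofs of theorems

### 6.1 The scalar channel

We use the I-MMSE identity [16], $\partial I(\mathbf x;\mathbf y(\mathbf s))/\partial s_j=\frac12\mathbb E\operatorname{Var}(x_j\mid\mathbf y(\mathbf s))$. It implies $\int_0^\infty\operatorname{mmse}=2\ln2$. Linear estimation gives $Q(\gamma)\ge\gamma/(1+\gamma)$.

**Lemma 1.** *The function $\operatorname{mmse}$ is log-convex and satisfies*

$$\tfrac12\operatorname{mmse}\le-\operatorname{mmse}'\le\operatorname{mmse},\qquad(\gamma\operatorname{mmse}(\gamma))'\ge-e^{-2}.$$

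*Its values at $1$, $1.5$ and $2$ are at most $0.45$, $0.32$ and $0.2312$.*

*Proof.* A Gaussian change of measure and the Fourier transform of $\operatorname{sech}$ give, for standard Gaussian $Z$,

$$\operatorname{mmse}(\gamma)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma Z)=\frac12\int_{\mathbb R}\operatorname{sech}(\pi t/2)\,e^{-\gamma(1+t^2)/2}\,dt.$$

Thus $\operatorname{mmse}(\gamma)=\mathbb Ee^{-\gamma\xi}$ for a random variable $\xi\ge\frac12$ with mean $1$. This gives log-convexity and the first pair of inequalities. The next inequality follows from $(1-x)e^{-x}\ge-e^{-2}$.

The integrand has a positive Fourier transform, so Poisson summation gives

$$\operatorname{mmse}(\gamma)\le\tfrac14e^{-\gamma/2}\sum_{i\in\mathbb Z}\operatorname{sech}(\pi i/4)\,e^{-\gamma i^2/8}.$$

At the three points, the right side is $0.4496\ldots$, $0.3196\ldots$ and $0.2310\ldots$ ∎

Integrating the first pair of inequalities gives

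$$\operatorname{mmse}(\gamma)\le\int_\gamma^\infty\operatorname{mmse}\le2\operatorname{mmse}(\gamma).\tag{3}$$

### 6.2 Proof of Theorem 1

Let $a$ range over the distinct nonzero vectors among $a_1,\dots,a_d$, and let $n_a$ be the multiplicity of $a$. Put $\tilde{\mathbf x}=(x_a)_a$, where $x_a=(-1)^{\langle a,\mathbf u\rangle}$. Then $\mathbf x=\mathbf M\tilde{\mathbf x}+\text{const}$ for a $0/1$ matrix $\mathbf M$ with $\mathbf M^\top\mathbf M=\operatorname{diag}(n_a)$. In this proof, $\mathbf y(\mathbf s)$ denotes an observation of $\tilde{\mathbf x}$.

For a subspace $D\subseteq\mathbb F_2^k$, suppose that the coset $\mathbf u+D$ is revealed, and define

$$I_D(\mathbf s)=I(\mathbf u;\mathbf y(\mathbf s)\mid\mathbf u+D),\qquad m_{D,a}(\mathbf s)=\mathbb E\operatorname{Var}(x_a\mid\mathbf y(\mathbf s),\mathbf u+D).$$

Call $b\in\mathbb F_2^k$ *active on $D$* if $\langle b,\cdot\rangle$ does not vanish on $D$. If $a$ is not active, then $x_a$ is known and the value of $s_a$ is irrelevant.

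Translating $\mathbf u$ by $\mathbf u'$, with the corresponding sign changes in $\mathbf y$, preserves the joint law. It multiplies the conditional covariance of $x_a$ and $x_b$ by $(-1)^{\langle a+b,\mathbf u'\rangle}$. Hence

$$\mathbb E\operatorname{Cov}(\tilde{\mathbf x}\mid\mathbf y(\mathbf s),\mathbf u+D)=\operatorname{diag}(m_{D,a}(\mathbf s)).\tag{4}$$

**Step 1: the potential.** Put

$$\phi_a(v)=\frac1{\sigma^2/n_a+\beta v},\qquad V_a(v)=-\frac12\int_\theta^v\zeta\,\phi_a'(\zeta)\,d\zeta.$$

For subspaces $D_1,\dots,D_\Lambda$ and numbers $v_{ra}\in[\theta,1]$, let $s_{ca}=\sum_rW_{rc}\phi_a(v_{ra})$ and

$$F=\sum_c\big[I_{D_c}(\mathbf s_c)-\kappa\dim D_c\big]+\sum_{r,a}V_a(v_{ra}).$$

The domain is compact. Fix a minimizer, and write $m_{ca}=m_{D_c,a}(\mathbf s_c)$.

**Step 2: the minimizing subspaces are large.** Evaluate $F$ at $D_c=\mathbb F_2^k$ and $v_{ra}=w_r:=\sum_cW_{rc}\in[\theta,1]$. We have $I_D(\mathbf s)\le\frac12\sum_as_a$, and integration by parts gives

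$$\tfrac12w_r\phi_a(w_r)+V_a(w_r)=\tfrac12\int_0^{w_r}\phi_a(\max(v,\theta))\,dv.$$

The right side is concave in $w_r$, and $\sum_rw_r=\Lambda\le\mathsf R$. Its sum over $r$ is therefore at most

$$\frac{\mathsf R}2\int_0^{\Lambda/\mathsf R}\phi_a(\max(v,\theta))\,dv\le\frac{\Lambda n_a}2\int_0^1\frac{dv}{\sigma^2+d\mu\max(v,\theta)}.$$

Summing over $a$ and using $\sum_an_a\le d$, we obtain

$$\min F\le\kappa\Lambda k\,(\bar{\mathsf S}_p/\mathsf S-1)=-\kappa\Lambda k\alpha.$$

Since $I_D\ge0$ and $V_a\ge0$, the minimizer satisfies

$$\sum_c\dim D_c\ge\alpha\Lambda k.\tag{5}$$

**Step 3: no active bit is reliable.** Let $b$ be active on $D_c$, and put $D'=D_c\cap b^\perp$. By the chain rule,

$$I_{D_c}(\mathbf s_c)=I(\langle b,\mathbf u\rangle;\mathbf y(\mathbf s_c)\mid\mathbf u+D_c)+I_{D'}(\mathbf s_c).$$

Replacing $D_c$ by $D'$ cannot decrease $F$, so the first term on the right is at most $\kappa$. An active bit is uniform given the coset, and hence

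$$H(\langle b,\mathbf u\rangle\mid\mathbf y(\mathbf s_c),\mathbf u+D_c)\ge h(p).\tag{6}$$

A sign with variance $v$ has entropy $\ln2-\sum_{i\ge1}(1-v)^i/(2i(2i-1))$, which is concave and increasing in $v$. Jensen's inequality and (6) give

$$m_{ca}\ge4p(1-p)=\omega\theta\quad\text{whenever $a$ is active on $D_c$.}\tag{7}$$

**Step 4: the minimizer sustains its own interference.** Put $\hat v_{ra}=\sum_cW_{rc}m_{ca}$. The I-MMSE identity gives

$$\partial F/\partial v_{ra}=\tfrac12\phi_a'(v_{ra})(\hat v_{ra}-v_{ra}).$$

If $v_{ra}>\theta$, this derivative is nonpositive. Since $\phi_a'<0$, it follows that $v_{ra}\le\max(\theta,\hat v_{ra})$ in all cases.

If $a$ is active on $D_c$ and $W_{rc}>0$, then (7) gives $\hat v_{ra}\ge\theta$, so $v_{ra}\le\hat v_{ra}$. Therefore

$$\hat s_{ca}:=\sum_rW_{rc}\phi_a(\hat v_{ra})\le s_{ca}\quad\text{whenever $a$ is active on $D_c$.}\tag{8}$$

**Step 5: AMP never passes the minimizer.** We prove by induction that $\boldsymbol\Psi_c^t\succeq\mathbf M\operatorname{diag}(\mathbf m_c)\mathbf M^\top$ for all $c$. At $t=0$, this follows from $\mathbb E[\mathbf x\mathbf x^\top]\succeq\mathbf M\mathbf M^\top$.

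If it holds at $t$, then $\boldsymbol\Phi_r^t\succeq\sigma^2\mathbf I+\beta\mathbf M\operatorname{diag}(\hat{\mathbf v}_r)\mathbf M^\top$. Since $\mathbf M^\top\mathbf M=\operatorname{diag}(n_a)$, we get

$$\mathbf M^\top(\boldsymbol\Phi_r^t)^{-1}\mathbf M\preceq\operatorname{diag}(\phi_a(\hat v_{ra})),\qquad\mathbf M^\top(\mathbf T_c^t)^{-1}\mathbf M\preceq\operatorname{diag}(\hat{\mathbf s}_c).$$

Gaussian observations of $\tilde{\mathbf x}$ are ordered by their Fisher information matrices, so $\mathbf x+\mathbf g_c^t$ is a degraded version of $\mathbf y(\hat{\mathbf s}_c)$. By (8), it is also a degraded version of $(\mathbf y(\mathbf s_c),\mathbf u+D_c)$. The error matrix of any denoiser dominates the expected conditional covariance given this finer observation. Now (4) completes the induction.

**Step 6: error rates.** By Step 5, we may assume that the decision rule sees $(\mathbf y(\mathbf s_c),\mathbf u+D_c)$. At least $\dim D_c$ message bits are active on $D_c$. By (6) and Fano's inequality, each is wrong with probability at least $p$. Together with (5), this gives the bound $p\alpha$.

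For the i.i.d. design, drop the index $c$ and let $\imath=-\ln\mathbb P(\mathbf u\mid\mathbf y,\mathbf u+D)$. Comparing $D$ with the zero subspace in $F$ gives $I_D\le\kappa\dim D$. Hence $H:=\mathbb E\,\imath\ge h(p)\alpha k$.

The law of $\imath$ does not depend on the message. For $\mathbf u=\mathbf 0$,

$$\imath=\ln\sum_{\mathbf u'\in D}\exp\Big(\sum_a(x_a(\mathbf u')-1)(s_a+\sqrt{s_a}\,z_a)\Big).$$

This is Lipschitz in $\mathbf z$ with constant $2(\sum_as_a)^{1/2}$, and $\sum_as_a\le d/(\beta\theta)=k/(\mathsf S\theta)$. By Gaussian concentration,

$$\mathbb P(\hat{\mathbf u}=\mathbf u)\le e^{-H/2}+\mathbb P(\imath\le H/2)\le e^{-H/2}+e^{-H^2\mathsf S\theta/(32k)}\le2e^{-c_0k}.\qquad∎$$

### 6.3 Two lemmas for constructing codes

For an arbitrary binary code, define the *diagonal recursion* with parameters $(\beta,\sigma_1^2)$ by

$$m_j^0=1,\qquad s_j^t=\frac1{\sigma_1^2+\beta m_j^t},\qquad m_j^{t+1}=\mathbb E\operatorname{Var}(x_j\mid\mathbf y(\mathbf s^t)).\tag{9}$$

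It ignores the off-diagonal entries in (1), which matter when, for example, code positions are repeated. A short scrambling header removes them.

**Lemma 2 (Scrambling).** *Fix $\beta,\sigma_1^2$ and $T$. Suppose that a sequence of codes has $d\to\infty$ and rate tending to $R$, and that the message can be decoded from $\mathbf y(\mathbf s^T)$ with error probability at most $\delta$. Then, for every $\sigma^2<\sigma_1^2$, there are schemes with the i.i.d. design, total SNR $\beta/\sigma^2$, spectral efficiency tending to $\beta R$, and UER at most $\delta+o(1)$. Their codes are linear if the given codes are.*

*Proof.* Append $d_0=\lceil\sqrt d\rceil$ positions equal to $+1$. Add a header $\mathbf b$ of $l=\lceil3\log_2d\rceil$ message bits, and multiply each position $j$ by $(-1)^{\langle e_j,\mathbf b\rangle}$, where $e_j\in\mathbb F_2^l$. The rate still tends to $R$.

Choose the $e_j$ independently and uniformly. They are distinct with probability $1-o(1)$. At SNR $s_0=1/(\sigma^2+\beta)$, the union bound shows that the appended positions determine $\mathbf b$ with mean error probability at most $2^l((1+e^{-s_0/2})/2)^{d_0}=o(1)$. Fix distinct $e_j$ for which this error probability $\epsilon_d$ tends to zero.

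Choose $\mu$ so that $(d+d_0)\mu=\beta$, and use Bayes-optimal denoisers, which are Lipschitz. Translating $\mathbf b$, as in (4), shows inductively that all matrices in (1) are diagonal. So (1) is the recursion (9) for the new code with noise $\sigma^2$, and all its SNRs are at least $s_0$.

Suppose that its SNRs on the original positions are at least $s_j^t$. Decode the header, unscramble, apply the estimator for the original code, and scramble again. The resulting squared error at position $j$ is at most $m_j^{t+1}+4\epsilon_d$. Once $4\beta\epsilon_d\le\sigma_1^2-\sigma^2$, the next SNRs are therefore at least $s_j^{t+1}$. By induction, the UER at time $T$ is at most $\delta+\epsilon_d$. ∎

A *template* on $[N]$ is a finite family of nonempty tuples $\tau$ with entries in $[N]$, each with a positive rational weight $\lambda_\tau$. For $\mathbf q\in[0,1]^N$, put $\mathbf q^\tau=\prod_iq_{\tau_i}$ and

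$$G(x)=\ln\frac{1+P}{1+P(1-x)},\qquad\mathcal E(\mathbf q)=\sum_\tau\lambda_\tau G(\mathbf q^\tau).$$

The recursion $\mathbf q^0=\mathbf 0$, $q_z^{t+1}=Q(\partial_z\mathcal E(\mathbf q^t))$ is monotone in $\mathbf q$ and in $P$. It increases to a fixed point $\mathbf q^*$.

**Lemma 3 (Templates give linear codes).** *Suppose that for every $\delta>0$ some template satisfies $\sum_\tau\lambda_\tau\le N/\mathsf S$ and $\frac1N\sum_z(1-q_z^*)<\delta$ at SNR $P$. Then $\mathsf S_{\rm lin}(P,1)\ge\mathsf S$. If the SNR is allowed to depend on $\delta$, then $\mathsf S_{\rm lin}(\infty,1)\ge\mathsf S$.*

*Proof.* Take $\delta<1/16$, and choose $T$ with $\frac1N\sum_z(1-q_z^T)<\delta$. Let $\Delta$ be large, with every $\Delta\lambda_\tau$ an integer. Form a bipartite multigraph with one variable node for each $z$, and $\Delta\lambda_\tau$ check nodes joined to the entries of each $\tau$.

Every finite multigraph has arbitrarily large finite lifts of arbitrarily large girth. Take a $B$-fold lift of girth greater than $4T+4$. Put a message bit on each variable node, and transmit the parity at each check node. For now, let the message be uniform on an arbitrary subspace of $\mathbb F_2^{BN}$.

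In (9), take $\beta=\Delta$ and $\sigma_1^2=\Delta/P$, so that $s_j^t=G'(1-m_j^t)/\Delta$. We claim that every check $j$ of type $\tau$ satisfies

$$m_j^t\le1-(\mathbf q^t)^\tau+o(1)\qquad(t\le T),\tag{10}$$

where $o(1)\to0$ as $\Delta\to\infty$, uniformly in the lift and the subspace. This is clear at $t=0$.

Assume (10) at some $t<T$. Degrade the observations so that each check of type $\tau$ has the same SNR $s_j=(G'((\mathbf q^t)^\tau)-o(1))/\Delta$. Starting from zero messages, run $t+1$ rounds of

$$\hat x_{v\to j}\leftarrow\tanh\Big(\sum_{j'\in\partial v\setminus j}\sqrt{s_{j'}}\,y_{j'}\prod_{v'\in\partial j'\setminus v}\hat x_{v'\to j'}\Big).$$

Multiply each message by the true sign of its bit. The resulting laws do not depend on the transmitted word, and the girth makes the summands and their factors independent.

Suppose that in round $i$, the messages from variables of type $z$ have first and second moments both tending to $\rho_z^i$. The sum above has $O(\Delta)$ terms, each with third absolute moment $O(\Delta^{-3/2})$. By the central limit theorem, it tends to $\mathcal N(\gamma,\gamma)$, where

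$$\gamma=\sum_\tau\lambda_\tau\,G'((\mathbf q^t)^\tau)\,\partial_z(\boldsymbol\rho^i)^\tau.$$

Both moments of its hyperbolic tangent tend to $\rho_z^{i+1}=Q(\gamma)$. Since $\mathbf q^t\ge\mathbf q^i$ for $i\le t$, induction on $i$ gives $\boldsymbol\rho^{t+1}\ge\mathbf q^{t+1}$. Estimating $x_j$ by $\prod_{v\in\partial j}\hat x_{v\to j}$ now proves (10) at $t+1$.

For large $\Delta$, the signs of the same messages estimate the message bits from $\mathbf y(\mathbf s^T)$ with mean error rate below $\delta$. By the Gilbert–Varshamov bound, choose the subspace to have relative distance greater than $2\sqrt\delta$ and rate tending to $1-h(2\sqrt\delta)/\ln2$. By Markov's inequality, nearest-codeword decoding then fails with probability at most $\sqrt\delta$.

Let $B\to\infty$ and apply Lemma 2. The limiting spectral efficiency is $(1-h(2\sqrt\delta)/\ln2)\,N/\sum_\tau\lambda_\tau$. Finally, let $\delta\to0$. ∎

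### 6.4 Proof of Theorem 2

**Upper bounds.** Take $p=1/15$ and $\omega=1$, so that $\theta=56/225$ and $2\kappa=0.8964\ldots$ Then (2) gives $\bar{\mathsf S}_p(\infty,1)<2.67$, which is the upper bound in (c). It also gives $\bar{\mathsf S}_p(31,1)<2.44<C(31)$. For $P\ge31$,

$$\frac{\partial\bar{\mathsf S}_p}{\partial P}\le\frac{1-(P\theta/(1+P\theta))^2}{2\kappa(1+P)}<\frac{0.25}{1+P}<C'(P).$$

This proves (b).

**Part (a).** Fix $P\le e^2$ and a rational $\lambda$ with $\chi:=\lambda\ln(1+P)-2\ln2>0$. Then $1/\lambda$ can be arbitrarily close to $C(P)$. We will choose a large integer $\nu$ and then a large integer $w$. For $\mathbf q\in[0,1]^{\mathbb Z}$, let

$$\mathcal E_r(\mathbf q)=\lambda w^{-\nu}\sum_{\tau\in\{r-w+1,\dots,r\}^\nu}G(\mathbf q^\tau),\qquad\Gamma_z=\sum_r\partial_z\mathcal E_r.$$

The template consists of the tuples in $\mathcal E_1,\dots,\mathcal E_N$, with nonpositive entries deleted and empty tuples discarded. Its total weight is at most $\lambda N$. If we set $q_z=1$ for $z\le0$, then $\partial_z\mathcal E=\Gamma_z$ for $1\le z\le N-w+1$.

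*An auxiliary profile.* Put $\bar q=1-\nu^{-2}$, and hold $\tilde q_z^t=\bar q$ for $z\le0$. For $z\ge1$, start from zero and iterate

$$\tilde q_z^{t+1}=\min\{\bar q,\ Q(\Gamma_z(\tilde{\mathbf q}^t))\}.$$

The iterates are nondecreasing in $t$ and nonincreasing in $z$. Let $\tilde{\mathbf q}$ be their limit, and put $q_\infty=\lim_{z\to\infty}\tilde q_z$ and $\epsilon_z=\tilde q_{z-1}-\tilde q_z\ge0$.

Let $\rho_r$ be the product of $\tilde{\mathbf q}$ at $\nu-1$ independent uniform positions in window $r$. Then $\Gamma_z(\tilde{\mathbf q})=A_z(\tilde q_z)$, where

$$A_z(x)=\frac{\lambda\nu}w\sum_{r=z}^{z+w-1}\mathbb E[\rho_rG'(\rho_rx)].$$

Since $\rho_r\le1$, the function $(1+P(1-x))A_z(x)$ is nonincreasing. On the other hand, $(1+P(1-x))Q^{-1}(x)$ is nondecreasing. Indeed, at $x=Q(\gamma)$ it equals $\gamma+P\gamma\operatorname{mmse}(\gamma)$, whose derivative is at least $1-Pe^{-2}\ge0$ by Lemma 1.

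If $\epsilon_z>0$, then $\tilde q_z<\bar q$, and so $A_z(\tilde q_z)=Q^{-1}(\tilde q_z)$. Hence

$$A_z(x)\le Q^{-1}(x)\quad\text{for }\tilde q_z\le x<1,\text{ whenever }\epsilon_z>0.\tag{11}$$

*Shifting the profile.* Replace each $\tilde q_z$ by $\tilde q_{z-1}$. This turns $\mathcal E_r(\tilde{\mathbf q})$ into $\mathcal E_{r-1}(\tilde{\mathbf q})$, so the changes sum to $\lambda G(\bar q^\nu)-\lambda G(q_\infty^\nu)$.

The mixed second derivatives of $G(x_1\cdots x_\nu)$ are at most $K=P+P^2$. So the change in each tuple's term is at most the sum of the changes made one entry at a time, plus $K\sum_{i<i'}\epsilon_{\tau_i}\epsilon_{\tau_{i'}}$. The window averages of $\epsilon_z$ are each at most $1/w$, and they sum to at most $1$. Using (11) and $\int_0^1Q^{-1}=2\ln2$, we obtain

$$\lambda G(\bar q^\nu)-\lambda G(q_\infty^\nu)\le\sum_z\int_{\tilde q_z}^{\tilde q_{z-1}}A_z(x)\,dx+\frac{\lambda K\nu^2}w\le2\ln2+\frac{\lambda K\nu^2}w.$$

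Now $G(\bar q^\nu)\to\ln(1+P)$ as $\nu\to\infty$. For large $\nu$, and then large $w$, it follows that $\lambda G(q_\infty^\nu)\ge\chi/2$. Since $G(x)\le Px$ and $G'\ge P/(1+P)$,

$$\Gamma_1(\tilde{\mathbf q})\ge\frac{\lambda\nu Pq_\infty^\nu}{1+P}\ge\frac{\chi\nu}{2(1+P)}.$$

Lemma 1 gives $Q(\gamma)\ge1-e^{-\gamma/2}$, so $Q(\Gamma_1(\tilde{\mathbf q}))>\bar q$ for large $\nu$. Therefore $\tilde q_1^T=\bar q$ for some finite $T$, independent of $N$.

*Propagation.* Suppose that $z+Tw\le N$ and that $q^*_{z'}\ge\bar q$ for all $z'<z$. Induction on $t\le T$ gives $q^*_{z-1+i}\ge\tilde q_i^t$ for all $i\le1+(T-t)w$. In particular, $q_z^*\ge\bar q$. So this holds for all $z\le N-Tw$, and

$$\frac1N\sum_z(1-q_z^*)\le\nu^{-2}+\frac{Tw}N.$$

The right side can be made arbitrarily small, and Lemma 3 proves (a).

**Lower bound in (c).** Use the tuples $(1)$ and $(z-1,z)$ for $2\le z\le N$, each with weight $\lambda=10/23$. Let $\mathbf q$ be the increasing limit of $\mathbf q^*$ as $P\to\infty$. By Lemma 3, it suffices to show that $q_z=1$ for $z\le N-2$.

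Suppose instead that $z\le N-2$ is the first index with $x:=q_z<1$. Put $y=q_{z+1}$ and $\gamma=Q^{-1}(x)$. As $P\to\infty$, we have $G'(v)\to1/(1-v)$, so the fixed-point equation at $z$ becomes

$$f(\gamma):=\gamma-\frac\lambda{\operatorname{mmse}(\gamma)}=\frac{\lambda y}{1-xy}.\tag{12}$$

In particular, $\gamma\ge\lambda$. The equations at $z+2$ and $z+1$, together with $Q(s)\ge s/(1+s)$, give $q_{z+2}\ge\lambda y/(1+\lambda y)$ and then

$$\frac y{1-y}\ge\frac{\lambda x}{1-xy}+\frac{\lambda^2y}{1+\lambda y}.\tag{13}$$

The left side of (13) minus the right side is decreasing in $x$. It is increasing in $y$, because $\lambda+\lambda^2<1$. Thus each lower bound on $x$ gives a lower bound on $y$, which can be checked by substitution.

To bound $\operatorname{mmse}$ from above, use Lemma 1: interpolate geometrically between the bounds at $0,1,1.5,2$, and use $0.2312\,e^{-(\gamma-2)/2}$ beyond $2$. The resulting upper bound on $f$ increases on $[0,1.5]$ and has maximum $0.1526\ldots$ near $\gamma=1.69$. We obtain the following table.

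| Range of $\gamma$ | $x\ge$ | $y\ge$ | $\lambda y/(1-xy)\ge$ | $f(\gamma)\le$ |
|---|---|---|---|---|
| $[\lambda,1]$ | 0.30 | 0.130 | 0.058 | 0.034 |
| $[1,1.3]$ | 0.55 | 0.240 | 0.120 | 0.115 |
| $[1.3,1.5]$ | 0.63 | 0.273 | 0.143 | 0.142 |
| $[1.5,\infty)$ | 0.68 | 0.295 | 0.160 | 0.153 |

Every row contradicts (12). Hence $\mathsf S_{\rm lin}(\infty,1)\ge1/\lambda=2.3$. ∎

### 6.5 Proof of Theorem 3

Fix $\beta>0$ and a power of two $J$, and put $\sigma_1^2=\beta/P$. For $i\in[J]$, let

$$\gamma_i=\frac1{\sigma_1^2+\beta(J-i+1)/J}.$$

Choose linear codes $\mathcal C_1,\dots,\mathcal C_J$ of length $B\to\infty$, such that $\mathcal C_i$ has vanishing error probability at a fixed SNR slightly below $\gamma_i$. Its rate can be arbitrarily close to the binary-input Gaussian capacity $C_2(\gamma_i)$ [17].

The outer code has $J$ segments of length $B$. Let $\log_2J$ message bits select $\rho\in\mathbb Z_J$, and place a codeword of $\mathcal C_i$ in segment $i+\rho$ modulo $J$. Append $\lceil\sqrt B\rceil$ repetitions of each bit of $\rho$.

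We claim that in (9), every position in the segments satisfies $m_j^i\le1-i/J+o(1)$ for $0\le i\le J$. This is clear for $i=0$. If it holds for $i-1$, the SNRs on the segments are at least $\gamma_i-o(1)$. The appended positions always have SNR at least $\gamma_1$. So $\rho$ and the codewords of $\mathcal C_1,\dots,\mathcal C_i$ can be decoded with vanishing error probability.

Estimate the remaining positions by zero. Since $\rho$ is uniform, a given position is among them with probability $1-i/J$. This proves the claim, and it shows that the whole message is decodable at time $J-1$.

By Lemma 2, the spectral efficiency $(\beta/J)\sum_iC_2(\gamma_i)$ is achievable. Let $\beta\to\infty$, and use $C_2(\gamma)\sim\gamma/(2\ln2)$ as $\gamma\to0$. The spectral efficiency tends to

$$\frac1{2J\ln2}\sum_{i=1}^J\frac P{1+Pi/J},$$

which tends to $C(P)$ as $J\to\infty$. ∎

### 6.6 Proof of Theorem 4

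**Upper bounds.** In Theorem 1, take $p=1/(\ln\omega\,\ln\ln\omega)$. Then $h(p)=O(1/\ln\omega)$, and so

$$\mathsf S_{\rm lin}(\infty,\omega)\le\tfrac12\log_2(\omega\ln\omega\,\ln\ln\omega)+O(1).$$

Without coding, the entropy in (6) equals $\frac12\int_s^\infty\operatorname{mmse}$, where $s$ is the SNR of the bit. By (3), this is at most $\operatorname{mmse}(s)$. So (7) holds with $h(p)$ in place of $4p(1-p)$, and the proof of Theorem 1 goes through with $\theta=h(p)/\omega$. Taking $h(p)=1/\ln\omega$ gives $\mathsf S_{\rm unc}(\infty,\omega)\le\frac12\log_2(\omega\ln\omega)+O(1)$.

**Lower bound.** For $d=1$ and Bayes-optimal denoisers, (1) decreases to a fixed point. As $\sigma\downarrow0$ with $\beta$ fixed, this fixed point decreases to a vector $(m_c)$.

Suppose that this vector is nonzero. Renumber the blocks so that $m_1$ is its first nonzero entry, and put $m_c=0$ beyond the last block. For $c\le\omega$, define

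$$\gamma_c=\sum_{r=c}^\omega\frac1{\beta(m_1+\dots+m_r)},\qquad\gamma_{\omega+1}=0.$$

Keeping only the rows $r\le\omega$ in (1) shows that $m_c\le\operatorname{mmse}(\gamma_c)$. Put

$$f_c=\beta\operatorname{mmse}(\gamma_c),\qquad N_c=f_1+\dots+f_c,\qquad b_c=\beta\int_{\gamma_c}^\infty\operatorname{mmse}.$$

By (3), $b_c/2\le f_c\le b_c$. Also $\gamma_c-\gamma_{c+1}\ge1/N_c$, and $f_c$ is increasing in $c$. Hence

$$b_{c+1}-b_c\ge f_c/N_c\ge1/c.$$

It follows that $b_c\ge\ln c$ and $N_c\ge\frac12\ln(c!)$.

Let $U_c=N_ce^{-b_{c+1}}$, so that $U_1\le b_1e^{-b_1}\le1$. For $c\ge2$, the inequalities $e^{-x}\le1-x+x^2/2$ and $b^2e^{-b/2}\le3$ give

$$U_c\le N_ce^{-f_c/N_c}e^{-b_c}\le U_{c-1}+\frac{f_c^2}{2N_c}e^{-b_c}\le U_{c-1}+\frac3{\sqrt c\,\ln(c!)}.$$

The last terms are summable, so $U_\omega\le K_0$ for an absolute constant $K_0$. Since $b_{\omega+1}=2\beta\ln2$, we conclude that $\ln(\omega!)\le2K_0\,4^\beta$.

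Thus, whenever $\beta<\frac12\log_2(\ln(\omega!)/(2K_0))$, all $m_c$ vanish and the UER can be made arbitrarily small. The spectral efficiency $\beta\Lambda/\mathsf R$ tends to $\beta$ as $\Lambda\to\infty$. Hence $\mathsf S_{\rm unc}(\infty,\omega)\ge\frac12\log_2(\omega\ln\omega)-O(1)$. Uncoded transmission is a linear code, so $\mathsf S_{\rm lin}\ge\mathsf S_{\rm unc}$, which completes the proof. ∎

## 7 Discussion and future directions

In the scheme of [1], the spectral efficiency under AMP is capped when the users share one linear code. Better codes or denoisers cannot remove the cap, and uniform spatial coupling raises it only logarithmically. Message-dependent cyclic shifts remove it completely. This suggests that user-specific shifts or interleavers are the modification to try at high spectral efficiency.

Two constants remain undetermined for the i.i.d. design. The ceiling for linear codes lies in $[2.3,2.67]$, and the spectral efficiency at which they first fall short of capacity lies in $[1.53,2.5]$. Inequality (7) is tight only for a posterior like that of a binary symmetric channel, so a sharper relation between entropy and MMSE on Gaussian channels would improve both upper bounds.

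Our converse is specific to AMP, and does not limit joint maximum-likelihood decoding. Our constructions use long codes and Bayes-optimal denoisers, and we have not addressed their complexity. It would be useful to know how closely short codes with belief propagation denoisers can approach them.

## References

[1] X. Liu, K. Hsieh and R. Venkataramanan, "Coded many-user multiple access via approximate message passing," arXiv:2402.05625.

[2] Y. Polyanskiy, "A perspective on massive random-access," *Proc. IEEE ISIT*, 2017.

[3] K. Hsieh, C. Rush and R. Venkataramanan, "Near-optimal coding for many-user multiple access channels," arXiv:2102.04730.

[4] C. Schlegel and D. Truhachev, "Multiple access demodulation in the lifted signal graph with spatial coupling," arXiv:1107.4797.

[5] J. Boutros and G. Caire, "Iterative multiuser joint decoding: Unified framework and asymptotic analysis," *IEEE Trans. Inf. Theory*, 2002.

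[6] G. Caire, R. Müller and T. Tanaka, "Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation," *IEEE Trans. Inf. Theory*, 2004.

[7] C. Schlegel, Z. Shi and M. Burnashev, "Optimal power/rate allocation and code selection for iterative joint detection of coded random CDMA," *IEEE Trans. Inf. Theory*, 2006.

[8] A. J. Viterbi, "Very low rate convolutional codes for maximum theoretical performance of spread-spectrum multiple-access channels," *IEEE J. Sel. Areas Commun.*, 1990.

[9] K. Bhattad and K. Narayanan, "An MSE based transfer chart to analyze iterative decoding schemes," arXiv:cs/0506058.

[10] L. Liu, C. Liang, J. Ma and L. Ping, "Capacity optimality of AMP in coded systems," *IEEE Trans. Inf. Theory*, 2021.

[11] K. Takeuchi, T. Tanaka and T. Kawabata, "Performance improvement of iterative multiuser detection for large sparsely spread CDMA systems by spatial coupling," *IEEE Trans. Inf. Theory*, 2015.

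[12] A. Yedla, P. S. Nguyen, H. D. Pfister and K. R. Narayanan, "Universal codes for the Gaussian MAC via spatial coupling," arXiv:1110.0252.

[13] A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[14] J. L. Massey, "Joint source and channel coding," in *Communication Systems and Random Process Theory*, Sijthoff & Noordhoff, 1978.

[15] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837.

[16] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[17] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.
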